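\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hr}{\leq_{\text{hr}}}
\newcommand{\rh}{\leq_{\text{rh}}}
\newcommand{\lr}{\leq_{\text{lr}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\title{Sharp bounds on the loss of hazard rate monotonicity under summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real random variable $X$, let $c(X)$ be the least $a\geq 0$ such that $X$ is smaller than $X+y$ in the hazard rate order for every $y\geq a$. Thus $c(X)=0$ exactly when $X$ is IFR. We prove that independent random variables with $c(X)\leq a$ and $c(Y)\leq b$ satisfy $c(X+Y)\leq a+b+\min(a,b)$, and that this bound is best possible for all $a$ and $b$. Next, we consider arbitrary sets of shifts, with one summand examined in the likelihood ratio order. In this case the shifts at which monotonicity fails for the sum lie in the sumset of the corresponding sets for the summands, with $0$ adjoined to each, and this is also sharp. We then determine exactly which summands have to be IFR in the classical theorem on the hazard rate ordering of two sums. Finally, for $n\geq 15$ independent summands with $c\leq 1$, we place the worst value of $c$ for the sum between $n+\lfloor n^{2/3}/6\rfloor$ and $2n-1$.
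\end{abstract}

\noindent 2020 Mathematics Subject Classification: 60E15; 62N05; 60G50.

\medskip
\noindent{\it Keywords and phrases}: Hazard rate order; Reversed hazard rate order; Shifted stochastic orders; IFR distribution; Convolution; Sumset

\section{Introduction}

The closure of the increasing failure rate (IFR) class under convolution, due to Barlow, Marshall and Proschan \cite{bmp}, underlies many comparisons of sums in reliability theory (see M\"uller and Stoyan \cite{ms} and Shaked and Shanthikumar \cite{ss}). Sang\"uesa \cite{sa} recently proposed to describe the aging of an arbitrary random variable $X$ by the semigroup $A_{hr}(X)$ of shifts $y\geq 0$ for which $X\hr X+y$. Closure under convolution is proved in \cite[Thm.~4.11]{sa} when these semigroups contain the non-negative part of a common closed group which also supports the summands. This covers the continuous and the lattice IFR classes. It leaves open what survives summation when there is no such group, for instance when a hazard rate oscillates around an increasing trend.

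The closest earlier work concerns shifted orders. Shanthikumar and Yao \cite{sy} proved that the up shifted likelihood ratio order is preserved under convolution; see also Lillo, Nanda and Shaked \cite{lns}. Hu and Zhu \cite{hz} gave an analytic proof, together with a result involving the up shifted hazard rate and reversed hazard rate orders. Further preservation properties are discussed by Naqvi, Misra and Chan \cite{nmc}. For densities, the theorem of \cite{sy} implies that if $X\lr X+y$ for all $y\geq a$ and $Y\lr Y+y$ for all $y\geq b$, then $X+Y\lr X+Y+z$ for all $z\geq a+b$.

Our purpose is to find how far the closure results of \cite{sa} extend beyond groups. There are four contributions. First, we show that the rule $a+b$ is false for the hazard rate and reversed hazard rate orders, and that the exact rule is $a+b+\min(a,b)$ (Theorem \ref{main}). Second, when one summand is examined in the likelihood ratio order, we pass from half-lines to arbitrary closed semigroups and identify exactly the shifts that are guaranteed to survive (Theorems \ref{sumset} and \ref{sumsharp}). Third, we settle which IFR assumptions can be removed from \cite[Thm.~4.12]{sa} (Theorem \ref{pattern}). Fourth, we show that for $n$ summands the excess over the additive rule is unbounded, and can be of order at least $n^{2/3}$ (Theorem \ref{many}). We do not determine its exact growth.

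Section \ref{semain} contains the main theorem and the example which makes it sharp. General sets of shifts are studied in Section \ref{segen}. Section \ref{sepres} deals with the comparison of two sums, and Section \ref{semany} with many summands.

\section{Main result}\label{semain}

All random variables are real, and variables that are added together are independent. Increasing and decreasing are meant in the weak sense. We write $F_X$ and $\bar F_X$ for the distribution and survival functions of $X$, and $f_X$ and $r_X=f_X/\bar F_X$ for its Lebesgue density and hazard rate, where they exist. Recall that $X\hr Y$ means
\[\bar F_Y(v)\bar F_X(u)\geq \bar F_Y(u)\bar F_X(v),\quad u\leq v.\]
The orders $\rh$ and $\lr$ are defined by the same inequality for distribution functions and for densities with respect to a common dominating measure, respectively. For continuous hazard rates on $\R$, $X\hr Y$ is equivalent to $r_X\geq r_Y$.

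\begin{defn}
For $*\in\{hr,rh,lr\}$, let
\[A_*(X)=\{y\geq 0:\ X\leq_* X+y\},\qquad c_*(X)=\inf\{a\geq 0:\ [a,\infty)\subseteq A_*(X)\},\]
with $\inf\emptyset=\infty$. We call $c_*(X)$ the threshold of $X$. For $G=\R$ or $G=\Z$, a $G$-valued variable $X$ is $G$-IFR if $G\cap[0,\infty)\subseteq A_{hr}(X)$.
\end{defn}

The sets $A_{hr}$ and $A_{rh}$ and the $G$-IFR classes are those of \cite{sa}. We will use the following known facts.

\begin{enumerate}[(F1)]
\item The three orders are transitive and closed under weak convergence. They are preserved when the same constant, or an independent normal variable, is added to both sides. The lr order implies the other two, and $X\rh Y$ if and only if $-Y\hr -X$ (see \cite[Ch.~1]{ms} and \cite[Ch.~1]{ss}).
\item A sum of $G$-IFR variables is $G$-IFR. Suppose that $X_i\hr Y_i$, $i=1,\dots,n$, are $G$-valued, and that all of them are $G$-IFR except possibly one $X_j$ and one $Y_l$ with $j\neq l$. Then $\sum X_i\hr\sum Y_i$ (see \cite[Thms.~4.11 and 4.12]{sa} and \cite[Thm.~1.B.4]{ss}).
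\end{enumerate}

By (F1), $A_*(X)$ is a closed additive semigroup containing $0$, and $A_{rh}(X)=A_{hr}(-X)$. Observe also that $y\in A_{hr}(X)$ if and only if
\begin{equation}\label{shift}
\frac{\bar F_X(v)}{\bar F_X(u)}\geq\frac{\bar F_X(v+y)}{\bar F_X(u+y)}\quad\text{whenever } u<v \text{ and } \bar F_X(v+y)>0 .
\end{equation}
Taking $v=u+y$, we see that $c_{hr}(X)=0$ makes the monotone function $\bar F_X$ midpoint log-concave, and hence log-concave. The converse is immediate. So $\R$-IFR simply means IFR, and, contrary to \cite[Rem.~4.10]{sa}, this class contains no non-degenerate discrete variable.

Finite thresholds are far more common. A variable with values in $[0,a]$ has $c_{hr}\leq a$, and a lifetime with hazard rate $x+K(1+\sin x)$, $x,K\geq 0$, has $c_{hr}\leq 2K$. The next result gives their exact behavior under summation.

\begin{thm}\label{main}
Let $*\in\{hr,rh\}$ and $0\leq a,b<\infty$.
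\begin{enumerate}[(a)]
\item If $X$ and $Y$ are independent, $c_*(X)\leq a$ and $c_*(Y)\leq b$, then
\[c_*(X+Y)\leq a+b+\min(a,b).\]
\item For every $z$ with $0<z<a+b+\min(a,b)$, there are bounded independent $X$ and $Y$ with $c_*(X)\leq a$, $c_*(Y)\leq b$ and $z\notin A_*(X+Y)$.
\end{enumerate}
\end{thm}

Changing signs, it is enough to treat the hr order. We need three lemmas. Call $X$ \emph{regular} if $\bar F_X(x)=\exp(-\int_{-\infty}^x r_X)$ for all $x$, with $r_X$ bounded and continuous on $\R$.

\begin{lem}\label{approx}
Every $X$ is the weak limit of regular variables $X_k$ with $A_{hr}(X)\subseteq A_{hr}(X_k)$.
\end{lem}

\begin{proof}
Let $H=-\log\bar F_X$ and $d_k(x)=\min\{k,H(x+1/k)-H(x)\}$, where $d_k(x)=k$ if $\bar F_X(x+1/k)=0$. Put
\[r_k(x)=k^2\int_0^{1/k}d_k(x+s)\,ds,\qquad \Lambda_k(x)=\int_{-\infty}^x r_k .\]
The function $r_k$ is bounded and continuous. If $y\in A_{hr}(X)$, then (\ref{shift}) gives $d_k(x+y)\geq d_k(x)$, and hence $r_k(x+y)\geq r_k(x)$, for all $x$. Whenever $H(x+2/k)\leq k$, the truncation plays no role in $\Lambda_k(x)$, and
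\begin{equation}\label{cum}
\Lambda_k(x)=k^2\int_0^{1/k}\!\!\int_0^{1/k}H(x+s+t)\,ds\,dt .
\end{equation}
In particular $\Lambda_k$ is finite. Moreover $\Lambda_k(\infty)=\infty$, since $\sum_{j\geq0}d_k(x+j/k)=\infty$ for every $x$. Thus $r_k$ is the hazard rate of a regular variable $X_k$.

By (\ref{cum}) and right continuity, $\Lambda_k(x)\to H(x)$ when $\bar F_X(x)>0$. If $\bar F_X(x_0)=0$ and $x>x_0$, then $\Lambda_k(x)\geq k^2(x-x_0)\to\infty$. This proves the weak convergence.
\end{proof}

\begin{lem}\label{oneside}
Let $G=\R$ or $\Z$, and let $X_i\hr Y_i$, $i=1,\dots,n$, be $G$-valued. If every $Y_i$ is $G$-IFR, then $\sum X_i\hr\sum Y_i$.
\end{lem}

\begin{proof}
The ratio $\bar F_{X_i}/\bar F_{Y_i}$, taken as $0$ where $\bar F_{Y_i}=0$, is decreasing and right continuous, and it tends to $1$ at $-\infty$. It is therefore the survival function of a variable $T_i$ with values in $G\cup\{\infty\}$. Taking all $T_i$ and $Y_i$ independent, $X_i$ has the law of $\min(Y_i,T_i)$.

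For fixed $t_i\in G\cup\{\infty\}$, the variable $\min(Y_i,t_i)$ is $G$-IFR and is smaller than $Y_i$ in the hr order. By (F2), $\sum\min(Y_i,t_i)\hr\sum Y_i$. The inequality defining the hr order is linear in the survival function of the smaller variable, so we may integrate it with respect to the law of $(T_1,\dots,T_n)$.
\end{proof}

The mirror image of Lemma \ref{oneside}, in which the smaller variables are the IFR ones, is false (see Theorem \ref{pattern}). The next lemma repairs it at the cost of a translation, and is the main step.

\begin{lem}\label{key}
Let $X,Y,U,V$ be regular, with $U$ and $V$ IFR, and let $a\geq0$. If $U\hr X\hr U+a$ and $V\hr Y$, then
\[U+V\hr X+Y+a.\]
\end{lem}

\begin{proof}
Fix $w\in\R$ and let $\lambda=r_{U+V}(w+a)$. We must show that $r_{X+Y}(w)\leq\lambda$. Put
\begin{align*}
\rho(x)&=r_U(x), & \sigma(x)&=r_V(w+a-x), & M(x)&=\bar F_U(x)\bar F_V(w+a-x),\\
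\alpha(x)&=r_X(x), & \beta(x)&=r_Y(w-x), & m(x)&=\bar F_X(x)\bar F_Y(w-x).
\end{align*}
Then $\rho$ is increasing and $\sigma$ is decreasing, and the hypotheses give
\begin{equation}\label{window}
\rho(x-a)\leq\alpha(x)\leq\rho(s),\qquad 0\leq\beta(x)\leq\sigma(s),\qquad s\in[x,x+a].
\end{equation}
The functions $M$ and $m$ are positive and vanish at $\pm\infty$, with $M'=(\sigma-\rho)M$ and $m'=(\beta-\alpha)m$. The convolution formulas read
\begin{equation}\label{conv}
\int M\rho\sigma=\lambda\int M\rho=\lambda\int M\sigma,\qquad \int m\alpha\beta=f_{X+Y}(w),\qquad\int m\alpha=\bar F_{X+Y}(w).
\end{equation}
Define
\[Q(\ell,p,q)=pq-(\lambda-\ell)p-\ell q=(p-\ell)(q-\lambda+\ell)-\ell(\lambda-\ell).\]
It suffices to find a bounded Lipschitz function $\psi$ such that
\begin{equation}\label{super}
\psi'(x)\geq Q(\psi(x),\alpha(x),\beta(x))\quad\text{a.e.}
\end{equation}
Indeed, (\ref{super}) says that $(m\psi)'\geq m(\alpha\beta-\lambda\alpha)$, and integration over $\R$ gives $0\geq f_{X+Y}(w)-\lambda\bar F_{X+Y}(w)$.

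\medskip
\emph{Step 1: the equation for $U+V$.} Define $\theta$ by the first of the following identities. The others follow from (\ref{conv}) and $M'=(\sigma-\rho)M$:
\begin{align}
M(x)\theta(x)&=\int_{-\infty}^xM\rho(\sigma-\lambda)=\int_x^\infty M\rho(\lambda-\sigma),\label{th1}\\
M(x)(\lambda-\theta(x))&=\int_{-\infty}^xM\sigma(\lambda-\rho)=\int_x^\infty M\sigma(\rho-\lambda).\label{th2}
\end{align}
Differentiation gives $\theta'=Q(\theta,\rho,\sigma)$. We claim that
\begin{equation}\label{bounds}
0\leq\theta\leq\lambda,\qquad\theta\leq\rho,\qquad\lambda-\theta\leq\sigma .
\end{equation}
Since $\sigma$ is decreasing, one of the two integrals in (\ref{th1}) has a non-negative integrand, so $\theta\geq0$. In the same way, (\ref{th2}) gives $\theta\leq\lambda$. The last two inequalities are now clear at points where $\rho\geq\lambda$ and $\sigma\geq\lambda$, respectively. If $\rho(x)<\lambda$, then
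\[M(x)(\lambda-\theta(x))\geq(\lambda-\rho(x))\int_{-\infty}^xM\sigma\geq(\lambda-\rho(x))M(x).\]
If $\sigma(x)<\lambda$, then
\[M(x)\theta(x)\geq(\lambda-\sigma(x))\int_x^\infty M\rho\geq(\lambda-\sigma(x))M(x).\]
This proves (\ref{bounds}). In particular, $\theta$ is a bounded $C^1$ function with bounded derivative.

Now let $0\leq p\leq\rho(s)$ and $0\leq q\leq\sigma(s)$. We have
\begin{align}
Q(\theta(s),p,q)&\leq\max\{0,\theta'(s)\},\label{Q1}\\
Q(\theta(s),p,q)&\leq\theta'(s)\quad\text{if, in addition, } p\geq\theta(s).\label{Q2}
\end{align}
For (\ref{Q1}), note that $Q$ is affine in each of $p$ and $q$, so its maximum on the rectangle is attained at a corner. It is non-positive when $p=0$ or $q=0$, and it equals $\theta'(s)$ at the remaining corner. For (\ref{Q2}), use the second expression for $Q$. Raise first $q$ to $\sigma(s)$, and then $p$ to $\rho(s)$. Neither step decreases $Q$, because $p\geq\theta(s)$ and $\sigma(s)\geq\lambda-\theta(s)$.

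\medskip
\emph{Step 2: removing the narrow peaks of $\theta$.} Let
\[\psi(x)=\max_{0\leq u\leq a}\ \min_{0\leq v\leq a}\theta(x-u+v).\]
This is the opening of $\theta$ in the sense of mathematical morphology \cite{se}. It is Lipschitz, and $0\leq\psi\leq\theta$. Let $x$ be a point at which $\psi$ is differentiable, and put $\ell=\psi(x)$. By definition, there is a closed interval $I\ni x$ of length $a$ on which $\theta\geq\ell$. We check (\ref{super}) at $x$.

Suppose first that $\theta(x)=\ell$. Then $\theta-\psi$ has a minimum at $x$, so $\psi'(x)=\theta'(x)$. If $\theta'(x)\geq0$, apply (\ref{window}) and (\ref{Q1}) with $s=x$. If $\theta'(x)<0$, then $I$ cannot extend to the right of $x$, so $I=[x-a,x]$. By (\ref{window}) and (\ref{bounds}),
\[\alpha(x)\geq\rho(x-a)\geq\theta(x-a)\geq\theta(x),\]
and (\ref{Q2}) applies with $s=x$.

Suppose now that $\theta(x)>\ell$. Let $(s_1,s_2)$ be the component of $\{\theta>\ell\}$ which contains $x$. Its length is at most $a$, since otherwise $\psi(x)>\ell$. On the interval $I\cup[s_1,s_2]$, which has length at least $a$, we have $\theta\geq\ell$, and therefore $\psi\geq\ell$. As $x$ is an interior point of this interval, $\psi'(x)=0$. On the other hand, $s_2\in[x,x+a]$, $\theta(s_2)=\ell$ and $\theta'(s_2)\leq0$. Thus (\ref{window}) and (\ref{Q1}) with $s=s_2$ give $Q(\ell,\alpha(x),\beta(x))\leq0$. This completes the proof.
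\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (a)]
Assume that $a\leq b$. By Lemma \ref{approx} and closure under weak convergence, we may assume that $X$ and $Y$ are regular. We place IFR variables next to them, a familiar device for shifted orders (cf. \cite{lns}). Let
\[r_U(x)=\sup_{t\leq x}r_X(t).\]
This function is increasing, bounded and continuous, and $r_X(x)\leq r_U(x)\leq r_X(x+a)$. Hence it is the hazard rate of a regular IFR variable $U$ with $U\hr X\hr U+a$. In the same way we obtain $V$ with $V\hr Y\hr V+b$. For $z\geq2a+b$,
\[X+Y\hr U+V+a+b\hr U+V+z-a\hr X+Y+z .\]
Here we used, in this order, Lemma \ref{oneside}, the IFR property of $U+V$, and Lemma \ref{key}.
\end{proof}

The following variables will provide most of our lower bounds.

\begin{example}\label{ex}\rm
Let $E$ and $E'$ be independent standard exponential variables, and let $0<\delta<a/2$.

(i) Let $U^{(n)}$ be the sum of $n$ copies of the IFR variable $\min(E,a)$. The law of $a-\min(E,a)$ has an atom $e^{-a}$ at $0$ and density $e^{s-a}$ on $(0,a)$. By induction, for $0<t<a$,
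\[P(U^{(n)}>na-t)=e^{t-na}p_n(t),\qquad p_n(t)=\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{t^j}{j!}.\]
The hazard rate at $na-t$ is $1+p_n'(t)/p_n(t)$. In particular,
\begin{equation}\label{top}
r_{U^{(2)}}(2a-t)=1+\frac1{1+t},\qquad r_{U^{(n)}}(na-t)\leq1+\frac{n-1}{t}.
\end{equation}

(ii) Let $Z=E$ if $E<\delta$, and $Z=a$ otherwise. Then $\min(E,a)\hr Z$. If $Z'$ is a copy of $Z$ and $0<\tau<\delta$, then $P(Z+Z'>a+\tau)=e^{-\delta}(2e^{-\tau}-e^{-\delta})$. Hence
\begin{equation}\label{middle}
r_{Z+Z'}(a+\tau)=\frac{2}{2-e^{\tau-\delta}}\longrightarrow2\quad\text{as }\tau\uparrow\delta .
\end{equation}

(iii) For $h\geq a$ and $0<\epsilon<1$, modify $Z$ as follows: when $Z=a$, replace it with probability $\epsilon$ by $h+\min(E',a)$. Call the result $Z_{h,\epsilon}$. It converges to $Z$ in total variation as $\epsilon\to0$.

We claim that $c_{hr}(Z_{h,\epsilon})\leq h$. To check (\ref{shift}) for $y\geq h$, we may assume that $v+y<h+a$, so that $v<a$. The increment of $-\log\bar F$ over $(u,v]$ is then the length of $(u,v]\cap[0,\delta)$. The translate of this set by $y$ lies in $[h,h+a)$, where $-\log\bar F$ grows at unit rate. This proves the claim.
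\end{example}

\begin{proof}[Proof of Theorem \ref{main} (b)]
Assume that $a\leq b$. If $a=0$, take $X=0$ and $Y$ uniform on $\{0,b\}$. So let $a>0$. Multiplying $X$ and $Y$ by a constant in $(0,1)$ reduces their thresholds, so it is enough to consider $a+b<z<2a+b$.

Choose $\delta<\min\{a/2,\,2a+b-z\}$, and let $X$ and $Y$ have the laws of $Z_{a,\epsilon}$ and $Z_{b,\epsilon}$. For $w\in(2a+b,3a+b)$, the event $X+Y>w$ forces $X>a$ and $Y>b$. Therefore
\[\bar F_{X+Y}(w)=\epsilon^2e^{-2\delta}P(U^{(2)}>w-a-b).\]
Suppose that $z\in A_{hr}(X+Y)$ for every $\epsilon$. Apply (\ref{shift}) to $X+Y$, with $y=z$ and $a<u<v<a+\delta$. Both $u+z$ and $v+z$ lie in $(2a+b,3a+b)$, so the right-hand side does not depend on $\epsilon$. Let $\epsilon\to0$, and then let $v\downarrow u=a+\tau$. By (\ref{top}) and (\ref{middle}),
\[\frac{2}{2-e^{\tau-\delta}}\leq1+\frac{1}{1+(2a+b-z-\tau)},\qquad0<\tau<\delta .\]
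As $\tau\uparrow\delta$, the left-hand side tends to $2$ and the right-hand side to a number smaller than $2$. This is a contradiction.
\end{proof}

\begin{rem}\rm
The up shifted hazard rate order is defined by $X\leq_{\text{hr}\uparrow}Y$ if $X-x\hr Y$ for all $x\geq0$ (cf. \cite{lns}). Thus $c_{hr}(X)\leq a$ means $X\leq_{\text{hr}\uparrow}X+a$. Part (b) shows in particular that this order, unlike its likelihood ratio counterpart, is not preserved under convolution.
\end{rem}

\section{A general bound for arbitrary sets of shifts}\label{segen}

A threshold ignores the part of $A_*(X)$ which lies below it, and gives no information when $A_*(X)$ contains no half-line. We now use the whole semigroup. For $A\subseteq[0,\infty)$, define its \emph{gap set}
\[\Gamma(A)=\{0\}\cup\big([0,\infty)\setminus A\big),\]
and write $\Gamma_*(X)=\Gamma(A_*(X))$.

\begin{thm}\label{sumset}
Let $X$ and $Y$ be independent and let $*\in\{hr,rh,lr\}$. Then
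\[\Gamma_*(X+Y)\subseteq\Gamma_{lr}(X)+\Gamma_*(Y).\]
\end{thm}

When both gap sets are $\{0\}$ and $*=lr$, this is the classical closure of log-concavity under convolution. For half-lines it gives $c_*(X+Y)\leq c_{lr}(X)+c_*(Y)$. That special case belongs with the results of \cite{sy,hz}, and we claim no novelty for it. Our proof is in the spirit of the comparison of birth and death processes in \cite{sy}. We use the standard synchronous coupling of diffusions, because the distance between the two processes may then cross the gaps any number of times at a bounded total cost.

\begin{proof}
Let $A=A_{lr}(X)$ and $B=A_*(Y)$, and let $z>0$ lie outside $\Gamma(A)+\Gamma(B)$. This means that
\begin{equation}\label{cover}
z\in A\cap B,\quad\text{and for each }s\in[0,z]\text{ either }s\in A\text{ or }z-s\in B .
\end{equation}
We must prove that $z\in A_*(X+Y)$. By (F1), we may add independent centered normal variables to $X$ and $Y$, and let their variances tend to $0$ at the end. The shifts in $A$ and $B$ remain valid for the new variables.

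Let $f=f_X$, and let $g$ be $\bar F_Y$, $F_Y$ or $f_Y$, according as $*$ is $hr$, $rh$ or $lr$. Both functions are now smooth and positive, $f$ and $f'$ are integrable, and $g$ is bounded. The convolution $h$ of $f$ and $g$ is the corresponding function for $X+Y$. Put $\phi=-f'/f$, $\chi=-g'/g$ and $\kappa=-h'/h$. Then, for all $x$,
\[\phi(x+s)\geq\phi(x)\quad(s\in A),\qquad\chi(x+s)\geq\chi(x)\quad(s\in B),\]
and we have to show that $\kappa(w+z)\geq\kappa(w)$ for every $w$.

Consider the probability density $\pi_w(x)=f(x)g(w-x)/h(w)$. The function $\phi$ is $\pi_w$-integrable, and $\kappa(w)=\int\phi\,\pi_w$. With one Brownian motion $W$, solve
\begin{align*}
d\xi_t&=[\chi(w-\xi_t)-\phi(\xi_t)]\,dt+\sqrt2\,dW_t, & \xi_0&=0,\\
d\eta_t&=[\chi(w+z-\eta_t)-\phi(\eta_t)]\,dt+\sqrt2\,dW_t, & \eta_0&=0 .
\end{align*}
The drifts are the smooth functions $(\log\pi_w)'$ and $(\log\pi_{w+z})'$. The first diffusion has scale density $1/\pi_w$, whose integral diverges at both ends, and finite speed measure proportional to $\pi_w(x)\,dx$. It is therefore non-explosive and positive recurrent, and the same holds for the second. By the ergodic theorem for one-dimensional diffusions \cite[Ch.~23]{ka},
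\begin{equation}\label{erg}
\frac1T\int_0^T[\phi(\eta_t)-\phi(\xi_t)]\,dt\longrightarrow\kappa(w+z)-\kappa(w)\quad\text{a.s.}
\end{equation}

The difference $D_t=\eta_t-\xi_t$ has $C^1$ paths. It satisfies $D_t'=\beta_t-\alpha_t$, where
\[\alpha_t=\phi(\xi_t+D_t)-\phi(\xi_t),\qquad\beta_t=\chi(w-\xi_t+z-D_t)-\chi(w-\xi_t).\]
For a fixed path $\xi$, this is an ordinary differential equation whose right-hand side is locally Lipschitz in $D$. That right-hand side is non-negative at $D=0$, since $z\in B$, and non-positive at $D=z$, since $z\in A$. As $D_0=0$, the comparison principle gives $0\leq D_t\leq z$ for all $t$.

If $D_t\in A$, then $\alpha_t\geq0$. If $D_t\notin A$, then $\beta_t\geq0$ by (\ref{cover}), and so $\alpha_t\geq-D_t'$. Consequently
\[\int_0^T\alpha_t\,dt\geq-\int_0^T1_{A^c}(D_t)D_t'\,dt=-\int_0^{D_T}1_{A^c}(s)\,ds\geq-z .\]
The change of variables holds for continuous integrands, and it extends to the indicator of the open set $A^c$ by bounded convergence. Dividing by $T$ and using (\ref{erg}) finishes the proof.
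\end{proof}

No point of the sumset can be excluded, even if both summands are controlled in the lr order.

\begin{thm}\label{sumsharp}
Let $A,B\subseteq[0,\infty)$ be closed additive semigroups containing $0$, let $*\in\{hr,rh,lr\}$, and let $z>0$ belong to $\Gamma(A)+\Gamma(B)$. Then there are bounded independent $X$ and $Y$ with $A\subseteq A_{lr}(X)$, $B\subseteq A_{lr}(Y)$ and $z\notin A_*(X+Y)$.
\end{thm}

\begin{proof}
By (F1) and a change of sign, it is enough to treat $*=hr$. Write $z=s+t$ with $s\in\Gamma(A)$ and $t\in\Gamma(B)$, and assume first that $s,t>0$. Choose $\delta>0$ such that $2\delta$ is smaller than the distance from $s$ to $A$ and the distance from $t$ to $B$. Let $C=A+[-\delta,\delta]$. For $K>0$, let $X$ have density
\[f(x)\propto\exp\Big(-K\int_{-\delta}^x1_C\Big),\qquad-\delta\leq x\leq s+\delta .\]
If $y\in A$, then $C+y\subseteq C$, so $\int_{u-y}^{v-y}1_C\leq\int_u^v1_C$ for $u\leq v$. Since the support of $f$ is an interval, it follows that $f(v-y)f(u)\geq f(u-y)f(v)$. Thus $A\subseteq A_{lr}(X)$.

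Observe that $f(x)=f(0)e^{-Kx}$ on $[-\delta,\delta]$, that $f$ is decreasing on its support, and that $f$ is constant on $[s-\delta,s+\delta]$. Define $Y$ and its density $g$ in the same way from $B$ and $t$.

For $z\leq w\leq z+2\delta$, the function $\bar F_{X+Y}(w)$ is proportional to $(z+2\delta-w)^2$. Hence $r_{X+Y}(z)=1/\delta$, whatever the value of $K$. On the other hand, $f_{X+Y}(0)=2\delta f(0)g(0)$, while
\[\bar F_{X+Y}(0)\leq f(0)g(0)\iint e^{-K(\min(x,\delta)+\min(y,\delta))}\,dx\,dy .\]
The integral is over the points of $(-\delta,s+\delta)\times(-\delta,t+\delta)$ with $x+y>0$. There the factor multiplying $K$ is positive, so the integral tends to $0$ as $K\to\infty$. Thus $r_{X+Y}(0)>r_{X+Y}(z)$ for large $K$. Since $f_{X+Y}$ is continuous, $z\notin A_{hr}(X+Y)$.

If $t=0$, take the same $X$ and $Y=0$. Again $r_X(z)=1/\delta$, and $r_X(0)\to\infty$ as $K\to\infty$. The case $s=0$ is symmetric.
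\end{proof}

\begin{example}\rm
Let $A=B=\{0\}\cup[4,7]\cup[8,\infty)$. Then $\Gamma(A)+\Gamma(B)=[0,12)\cup(14,16)$. If $A\subseteq A_{lr}(X)$ and $B\subseteq A_{hr}(Y)$, the shifts guaranteed for $X+Y$ are exactly $\{0\}\cup[12,14]\cup[16,\infty)$. Thresholds alone would miss the interval $[12,14]$.

If $A=B=\{0,1,2,\dots\}$, the sumset is $[0,\infty)$, and no positive shift is guaranteed. So the requirement that the summands be supported on the group cannot be dropped from \cite[Thm.~4.11]{sa}.
\end{example}

By Theorem \ref{main} (b), $\Gamma_{lr}(X)$ cannot be replaced by $\Gamma_{hr}(X)$ in Theorem \ref{sumset} with $*=hr$. We do not know the exact answer for general semigroups when both summands are controlled only in the hr order.

\section{Preservation of the hazard rate order under summation}\label{sepres}

Fact (F2) allows one exception to the IFR assumption on each side of the comparison. The true situation is not symmetric: any number of exceptions is possible among the smaller summands, but a second one among the larger summands is not.

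\begin{thm}\label{pattern}
Let $G=\R$ or $\Z$, let $n\geq2$, and let $I,J\subseteq\{1,\dots,n\}$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\sum X_i\hr\sum Y_i$ for all independent pairs $(X_i,Y_i)$ of $G$-valued variables such that $X_i\hr Y_i$ for every $i$, $X_i$ is $G$-IFR for $i\notin I$, and $Y_i$ is $G$-IFR for $i\notin J$.
\item $J$ has at most one element and $I\cap J=\emptyset$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (b). If $J=\emptyset$, apply Lemma \ref{oneside}. If $J=\{l\}$, the same lemma gives $\sum_{i\neq l}X_i\hr\sum_{i\neq l}Y_i$, and the larger of these sums is $G$-IFR. As $X_l$ is $G$-IFR, (F2) applies to this pair together with $(X_l,Y_l)$, and (a) follows.

For the converse we use two pairs and set all the others equal to $(0,0)$. If $l\in I\cap J$, let $X_l=Y_l$ be uniform on $\{0,2\}$, and let a second pair be $(0,1)$. Then (a) fails, because $1\notin A_{hr}(X_l)$.

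Finally, suppose that $J$ contains two indices, say $1$ and $2$. For $G=\R$ and $i=1,2$, let $X_i$ have the law of $\min(E,a)$ and $Y_i$ the law of $Z$, as in Example \ref{ex}. By (\ref{top}) and (\ref{middle}), $r_{X_1+X_2}<r_{Y_1+Y_2}$ on an interval to the left of $a+\delta$, so (a) fails.

For $G=\Z$ and $i=1,2$, let $X_i$ and $Y_i$ have probabilities $(\frac12,\frac14,\frac14)$ and $(\frac12,0,\frac12)$ on $\{0,1,2\}$. Then $X_i$ is $\Z$-IFR and $X_i\hr Y_i$. However,
\[P(X_1+X_2>2\mid X_1+X_2>1)=\tfrac38>\tfrac13=P(Y_1+Y_2>2\mid Y_1+Y_2>1),\]
so (a) fails again.
\end{proof}

\begin{rem}\rm
Call $X$ $G$-DRHR if $-X$ is $G$-IFR. A change of sign gives the corresponding result for the rh order and $G$-DRHR variables. The condition is then that $I$ has at most one element and $I\cap J=\emptyset$.
\end{rem}

\section{Thresholds of sums with many terms}\label{semany}

In the lr order, the threshold of a sum is at most the sum of the thresholds. For two summands with thresholds at most $1$, Theorem \ref{main} shows that the hr and rh orders lose one more unit. We end by showing that this loss does not remain bounded as the number of summands grows.

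\begin{thm}\label{many}
Let $*\in\{hr,rh\}$.
\begin{enumerate}[(a)]
\item If $X_1,\dots,X_n$ are independent and $c_*(X_i)\leq a_i<\infty$, then
\[c_*(X_1+\dots+X_n)\leq2\sum_{i=1}^na_i-\max_ia_i .\]
\item For $n\geq15$, the supremum of $c_*(X_1+\dots+X_n)$ over bounded i.i.d.\ variables with $c_*(X_i)\leq1$ is at least $n+\lfloor n^{2/3}/6\rfloor$.
\end{enumerate}
\end{thm}

\begin{proof}
For part (a), start with the summand having the largest $a_i$ and add the others one at a time. By Theorem \ref{main} (a), adding $X_i$ increases the bound by at most $2a_i$.

For part (b), it is enough to treat the hr order. Let $k=\lfloor n^{2/3}/6\rfloor\geq1$, and define $\delta$ by
\[e^\delta-1=\frac{2k}{n-k+1}.\]
Since $k^{3/2}\leq n/6^{3/2}$ and $n-k\geq5n/6$, we have
\begin{equation}\label{width}
2\sqrt k\,\delta\leq\frac{4k^{3/2}}{n-k+1}<\frac13 .
\end{equation}
Take $a$ large, with $n$ fixed. In the notation of Example \ref{ex}, let $S$ be the sum of $n$ copies of $Z_{a,\epsilon}$, and let $S^0$ be the sum of $n$ copies of $Z$. We can write
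\[S^0=(n-N)a+\zeta_1+\dots+\zeta_N,\]
where $N$ is binomial with parameters $n$ and $1-e^{-\delta}$, and the $\zeta_j$ are i.i.d.\ on $[0,\delta)$ and independent of $N$. By the choice of $\delta$, $P(N=j-1)\leq\frac12P(N=j)$ for $1\leq j\leq k$. Hence $P(N\leq k)\leq2P(N=k)$.

Let $\mu$ be the mean of $\zeta_1$, and put
\[u=(n-k)a+k\mu-\sqrt k\,\delta,\qquad v=u+2\sqrt k\,\delta .\]
The variance of $\zeta_1$ is at most $\delta^2/4$, so Chebyshev's inequality gives $P(u<S^0\leq v)\geq\frac34P(N=k)$. For large $a$, the event $S^0>u$ implies $N\leq k$. Therefore $\bar F_{S^0}(v)/\bar F_{S^0}(u)\leq5/8$, and for small $\epsilon$,
\begin{equation}\label{drop}
\bar F_S(v)/\bar F_S(u)<2/3 .
\end{equation}

On the other hand, if $0<t<a$, the event $S>2na-t$ forces every summand to exceed $a$. So $\bar F_S(2na-t)=\epsilon^ne^{-n\delta}P(U^{(n)}>na-t)$. By (\ref{top}), $r_S(2na-t)\leq6/5$ for $5n\leq t<a$. Let $z=2na-5n-v$. Using (\ref{width}), we obtain for large $a$
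\[\bar F_S(v+z)/\bar F_S(u+z)\geq e^{-2/5}>2/3 .\]
Together with (\ref{drop}), this contradicts (\ref{shift}) for $y=z$. Thus $c_{hr}(S)\geq z$.

Finally, divide the summands by $a$. Their thresholds become at most $1$, and the threshold of their sum is at least $z/a$. This tends to $n+k$ as $a\to\infty$.
\end{proof}

\begin{rem}\rm
Let $c_n$ be the supremum of $c_{hr}(X_1+\dots+X_n)$ over independent summands with thresholds at most $1$. We have proved that $c_2=3$, that $c_n\leq2n-1$ for all $n$, and that $c_n\geq n+\lfloor n^{2/3}/6\rfloor$ for $n\geq15$. The value of $c_n$ for $n\geq3$, and the order of growth of $c_n-n$, remain open.
\end{rem}

\end{document}
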